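# On the number of matrix–vector products and rounds in kernel learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer, Pereverzev and Rosasco showed that semiiterative regularization attains the learning rate of Landweber iteration with the square root of its number of steps. We determine how far this saving can be pushed by algorithms that see the inputs only through $m$ matrix–vector products, made in $q$ adaptive rounds. Consider a source condition covered by a finite qualification, let $\lambda_n$ be the usual a priori regularization parameter, and let $q$ exceed a constant. Then the kernel independent rate is attainable, uniformly over bounded kernels, if and only if $mq^2\gtrsim1/\lambda_n$. For eigenvalue decay of order $b>1$, and the corresponding faster rate, the condition becomes $m^bq^2\gtrsim 1/\lambda_n$. There is no logarithmic gap. The lower bound covers all randomized algorithms of this kind, with arbitrary estimators and even with noiseless labels. It uses the linear kernel in a dimension proportional to $m$.

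*Keywords:* Learning theory; Regularization theory; Information-based complexity; Lower bounds

## 1. Introduction

This paper is about the computational cost of regression in a reproducing kernel Hilbert space (RKHS). Given $n$ examples, iterative regularization methods build an estimator by repeatedly multiplying the kernel matrix with a vector. Bauer et al. [1] proved that a large class of regularization schemes share the same learning rate, reached at an explicit parameter $\lambda_n$. Landweber iteration takes about $\lambda_n^{-1}$ products to get there, and semiiterative methods about $\lambda_n^{-1/2}$. We ask how much further the cost can be reduced without losing the rate.

Two resources have to be distinguished. One is the total number $m$ of products. The other is the number $q$ of rounds, where the vectors of a round must all be chosen before any of its products is seen. A round can be executed in parallel, and it takes a single pass over the kernel matrix. For source conditions covered by a finite qualification, and $q$ larger than a constant, we prove that the rate of [1] can be attained uniformly over bounded kernels exactly when
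$$m\,q^2\gtrsim\lambda_n^{-1}.$$
Since $q\le m$, the least number of products is of order $\lambda_n^{-1/3}$. A bounded number of rounds requires order $\lambda_n^{-1}$ products, and all the intermediate points of the curve are attained. We also obtain the curve for the capacity dependent rates of Caponnetto and De Vito [5].

Both ends of the curve have precedents. For deterministic operator equations, Nemirovsky [15] studied the optimal number of operator evaluations. It is also classical that conjugate gradients benefit from decaying singular values [9, Chapter 7]. Liu et al. [14] found a cube-root complexity, up to logarithms, for minimizing quadratic functions whose Hessian has bounded trace. In learning, accelerated and conjugate gradient methods were analyzed in [2,16]. At the other end, Nyström methods and random sketches attain optimal rates with roughly as many columns or projections as the effective dimension [19,21]. Cesa-Bianchi et al. [6] proved lower bounds for learning from few entries, or from a low-rank approximation, of the kernel matrix. We know of no earlier result that determines the joint cost in products and rounds.

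Our main contribution is the lower bound. It starts from an observation of Braverman et al. [4]: after adaptive products with a Wishart matrix, the unexplored part is again a Wishart matrix. Their argument counts products, and we need to count rounds. To this end we follow the right-hand side of a Gaussian linear system through a block elimination. Apart from one overall constant factor, we bound the progress in a round independently of how many vectors the round contains. A second argument extends the bound to estimators outside the RKHS. As a by-product, recent lower bounds for linear systems [8,20] get a counterpart for rounds (Remark 8).

The matching algorithm combines a randomized range finder [12], low-rank preconditioning in the spirit of [10], and nonstationary iterated Tikhonov regularization [13]. These tools are known. The work here consists in choosing starting points and accuracies so that no logarithm is lost, for any finite qualification.

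Section 2 fixes the setting. Section 3 defines the algorithms, proves the two bounds and derives the trade-off. The probabilistic lemmas are proved at its end.

## 2. Learning in RKHS

### 2.1. Notation and assumptions

We use the setting of [1], with the kernel bound normalized to one. Let $X\subset\mathbb R^d$ be closed. Let $K$ be a measurable kernel on $X$ with $K(x,x)\le1$ and with a separable RKHS $\mathcal H$, and write $K_x=K(x,\cdot)$. The sample $\mathbf z=(\mathbf x,\mathbf y)$ consists of $n$ independent draws from a measure $\rho$ on $X\times\mathbb R$ with $\int y^2d\rho<\infty$.

We assume that the expected square loss has a minimizer in $\mathcal H$, and we call $f^\dagger$ the minimizer of least norm. The noise satisfies, for almost all $x$,
$$\int\Big(e^{|y-f^\dagger(x)|/M}-\frac{|y-f^\dagger(x)|}{M}-1\Big)d\rho(y|x)\le\frac{\Sigma^2}{2M^2}.\tag{1}$$

The covariance operator $T=\int\langle\cdot,K_x\rangle_{\mathcal H}K_x\,d\rho_X$ has eigenvalues $t_1\ge t_2\ge\dots$ and trace at most one. The norm of $L^2(X,\rho_X)$ is denoted by $\|\cdot\|_\rho$, so that $\|f\|_\rho=\|\sqrt Tf\|_{\mathcal H}$ for $f\in\mathcal H$. The empirical operators are
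$$S_{\mathbf x}f=(f(x_i))_{i\le n},\qquad S_{\mathbf x}^*u=\frac1n\sum_{i=1}^nu_iK_{x_i},\qquad T_{\mathbf x}=S_{\mathbf x}^*S_{\mathbf x}.$$
The kernel matrix is $\mathbf K=nS_{\mathbf x}S_{\mathbf x}^*$. We write $|\cdot|$ for the Euclidean norm, $P_U$ for the orthogonal projection onto $U$, and $G^+$ for the Moore–Penrose inverse of $G$.

### 2.2. A priori assumptions: source condition and capacity

Let $\phi$ be continuous and increasing on $[0,1]$, with $\phi(0)=0$. The source condition is
$$f^\dagger=\phi(T)v,\qquad\|v\|_{\mathcal H}\le R.\tag{2}$$
For the upper bound we assume, as in [1], that a finite qualification covers $\phi$. This means that for some integer $p\ge1$ and some $c_0\ge1$,
$$\phi(\sigma)\le c_0(\sigma/\lambda)^p\phi(\lambda),\qquad0<\lambda\le\sigma\le1.\tag{3}$$
Operator monotonicity is not needed.

Capacity is described by constants $b\ge1$ and $Q\ge1$ such that
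$$\sum_{j>l}t_j\le Q\,l^{1-b}\qquad\text{for all } l\ge1.\tag{4}$$
For $b=1$ this always holds, and we are in the kernel independent setting of [1]. For $b>1$ it holds, for some $Q$, when $t_j=O(j^{-b})$. Let $\mathcal M(K)$ be the set of measures satisfying (1), (2) and (4).

For large $n$ we define $\lambda_n$ and $a_n$ by
$$\phi(\lambda_n)\,\lambda_n^{\frac{b+1}{2b}}=n^{-1/2},\qquad a_n=\phi(\lambda_n)\sqrt{\lambda_n}.\tag{5}$$
For $b=1$ these are the parameter and the rate of [1, Theorem 14]. For $b>1$, $a_n$ is the capacity dependent rate whose optimality is studied in [3,5,18].

### 2.3. Gaussian matrices

Let $\Gamma$ be a standard Gaussian $a\times a'$ matrix and let $t>0$. We use four known facts.

- **(G1)** If $a\le a'$, each of the events $\|\Gamma\|>\sqrt{a'}+\sqrt a+t$ and $\|\Gamma^+\|^{-1}<\sqrt{a'}-\sqrt a-t$ has probability at most $e^{-t^2/2}$ [7, Theorem II.13].
- **(G2)** For a fixed matrix $D$, the event $\|D\Gamma\|>\|D\|_F+\|D\|(\sqrt{a'}+t)$ has probability at most $e^{-t^2/2}$. This follows from [12, Proposition 10.1] and Gaussian concentration.
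- **(G3)** If $a\ge2$ and $a'-a\ge2$, then $\mathbb E\|\Gamma^+\|\le e\sqrt{a'}/(a'-a)$ [12, Proposition 10.2].
- **(G4)** If $a\le a'$ and $u\ne0$ is fixed, then $|u|^2/|\Gamma^+u|^2$ has the law $\chi^2_{a'-a+1}$. Indeed, after a rotation, it is the squared distance from the first row to the span of the other rows.

## 3. The cost of regularization in learning

### 3.1. Algorithms based on matrix–vector products

**Definition 1** (*$(m,q)$-algorithm*). Let $1\le q\le m$. An $(m,q)$-algorithm knows $K$, $n$ and the parameters of the prior. It receives $\mathbf y$ and an independent random seed, and it learns about $\mathbf x$ only through queries of two kinds:

- a vector $u\in\mathbb R^n$, answered by $\mathbf Ku$ and $S_{\mathbf x}^*u$;
- a function $g\in\mathcal H$, answered by $S_{\mathbf x}g$.

The queries are submitted in $q$ rounds. Those of a round, and their number, may depend on $\mathbf y$, the seed and the answers from earlier rounds. Whatever the answers are, there are at most $m$ queries in total. The algorithm then returns a function $f_{\mathbf z}:X\to\mathbb R$, which need not belong to $\mathcal H$. All rules are measurable, arithmetic is exact, and other computations are free.

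**Example 1** (*Landweber and semiiterative methods*). If $g$ is a polynomial of degree $t-1$, then $g(T_{\mathbf x})S_{\mathbf x}^*\mathbf y=S_{\mathbf x}^*g(\mathbf K/n)\mathbf y$ is computed by a $(t,t)$-algorithm. In [1, Examples 4 and 6] one has $t=\lambda^{-1}$ and $t=\lambda^{-1/2}$, respectively.

**Example 2** (*Krylov methods*). Kernel conjugate gradients [2] make one product per round. Block methods make several.

**Example 3** (*Nyström methods and sketches*). A column of $\mathbf K$ is its product with a coordinate vector. A kernel expansion computed from $m$ columns or $m$ random projections, chosen in advance, therefore comes from an $(m+1,2)$-algorithm.

### 3.2. Main result: the lower bound

We need two lemmas about a standard Gaussian $k\times(k+h)$ matrix $G$. Both are proved in Section 3.5.

A *procedure* is a fixed finite sequence of possibly empty batches. A *left batch* consists of products $G^\top u$, and a *right batch* consists of products $Gv$. The vectors of a batch, and their number, may depend on earlier batches and on a seed independent of $G$. Let $e_1$ be the first coordinate vector of $\mathbb R^k$.

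**Lemma 4.** *Suppose that a procedure has $q$ left batches and makes at most $k-\ell_0$ products, where $\ell_0\ge5$. Then there is a $\sigma$-field $\mathcal F$ containing the seed and all answers, together with $\mathcal F$-measurable subspaces $U\subset\mathbb R^k$ and $V\subset\mathbb R^{k+h}$ and an $\mathcal F$-measurable linear map $\Lambda:U\to\mathbb R^k$, such that $\Gamma=P_UG|_V$ and $\bar e=\Lambda^\top e_1$ have the following properties.*

(a) *$\dim U\ge\ell_0$ and $\dim V=\dim U+h$. The matrix $G-P_UGP_V$ is $\mathcal F$-measurable. Given $\mathcal F$, the map $\Gamma:V\to U$ is standard Gaussian.*

(b) *$G^\top\Lambda=\Gamma^\top$, and $P_U\Lambda$ is the identity of $U$. Every vector submitted in a right batch is orthogonal to $V$.*

(c) *We have*
$$\mathbb E\,|\Gamma^+\bar e|^{-2}\le(h+1)\,\frac{k-2}{\ell_0-2}\Big(1+\frac{h+5}{\ell_0-4}\Big)^q.$$

The exponent in (c) is the number of left batches, whatever their sizes. By (b) we have $\Gamma P_V=\Lambda^\top G$, hence $\Gamma P_VG^+e_1=\bar e$. Every vector $w$ submitted in a right batch thus satisfies
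$$|w-G^+e_1|\ge|P_VG^+e_1|\ge|\Gamma^+\bar e|.\tag{6}$$
The second lemma plays the role of (6) for arbitrary predictors.

**Lemma 5.** *In Lemma 4 assume also that $h\le k$ and $\ell_0\ge k/2+2$. Let $\psi:\mathbb R^{k+h}\to\mathbb R$ be an $\mathcal F$-measurable random function. Let $\omega\in\mathbb R^k$ be standard Gaussian and independent of $(G,\mathcal F)$. Then, for $0<\varepsilon<1$,*
$$\mathbb P\Big[\,|\psi(G^\top\omega)-\langle\omega,e_1\rangle|\le\varepsilon\,\frac{|\Gamma^+\bar e|}{\|G^+\|}\Big]\le\frac5{\log(1/\varepsilon)}.$$

**Theorem 6.** *Let $1\le q\le m$ and $d\ge64m$. Let $K(x,x')=\langle x,x'\rangle$ on the unit ball of $\mathbb R^d$, and put*
$$\lambda_*=\frac{2^{-17-5b}}{m^bq^2}.$$
*For every $n$ and every $(m,q)$-algorithm there is $\rho\in\mathcal M(K)$, with $y=f^\dagger(x)$ almost surely, such that with probability at least $1/2$*
$$\|f_{\mathbf z}-f^\dagger\|_\rho\ge cR\,\phi(\lambda_*)\sqrt{\lambda_*}.\tag{7}$$
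*Here $c>0$ is an absolute constant. If the algorithm returns an element of $\mathcal H$, then on the same event $\|f_{\mathbf z}-f^\dagger\|_{\mathcal H}\ge cR\,\phi(\lambda_*)$.*

**Proof.** Put $h=16\lceil m/q\rceil$ and $k=qh$. Then $16\le h\le k$ and $16m\le k\le32m$. We identify $\mathcal H$ with $\mathbb R^d$ and regard $\mathbb R^{k+h}$ as a coordinate subspace.

*The measures.* Let $\nu$ be the standard Gaussian law on $\mathbb R^k$ conditioned on $|\omega|^2\le4k$, an event of probability at least $3/4$. The covariance of $\nu$ is $\vartheta I$, where
$$\vartheta\ge1-\frac{\mathbb E(\chi_k^2)^2}{4k^2}=1-\frac{k+2}{4k}\ge\frac12.$$
Set $\gamma=k^{-(1+b)/2}/8$ and $\beta=R\phi(\lambda_*)\sqrt h/3$. Let $\rho_G$ be the law of
$$x=\gamma G^\top\omega,\qquad y=\gamma\beta\langle\omega,e_1\rangle,\qquad\omega\sim\nu.$$
Almost surely $G$ has rank $k$. In that case $T=\vartheta\gamma^2G^\top G$, $f^\dagger=\beta G^+e_1$ and $y=f^\dagger(x)$.

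Consider the conditions
$$\|G\|\le4\sqrt k,\qquad\|G^+\|\le\frac{32\sqrt k}h,\qquad|G^+e_1|\le\frac3{\sqrt h}.\tag{8}$$
The first fails with probability at most $e^{-k}$, by (G1). The second fails with probability at most $1/8$, by (G3) and Markov's inequality. By (G4) we have $\mathbb E|G^+e_1|^2=1/(h-1)$, so the third fails with probability at most $16/135$. Hence (8) holds with probability at least $3/4$.

We check that (8) implies $\rho_G\in\mathcal M(K)$. Condition (1) is trivial. We have $|x|^2\le64\gamma^2k^2=k^{1-b}\le1$. So $T$ has rank $k$ and trace at most $k^{1-b}$, which gives (4). Moreover
$$\frac{\gamma^2}{\|G^+\|^2}\ge2^{-16}k^{-b}q^{-2}\ge2\lambda_*,\tag{9}$$
so the nonzero eigenvalues of $T$ are at least $\lambda_*$. Since $f^\dagger$ lies in the range of $T$ and $\|f^\dagger\|_{\mathcal H}\le R\phi(\lambda_*)$, condition (2) follows.

*The simulation.* Draw $\omega_1,\dots,\omega_n$ from $\nu$, independently of $G$, and include them in the seed. The labels are then functions of the seed, and
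$$S_{\mathbf x}^*u=\frac\gamma nG^\top\sum_iu_i\omega_i,\qquad(S_{\mathbf x}g)_i=\gamma\langle\omega_i,Gg\rangle,$$
where $g$ is first projected onto $\mathbb R^{k+h}$. Each round is therefore simulated by one left batch followed by one right batch, with at most two products per query. If the algorithm returns an element of $\mathcal H$, we append a right batch containing the projection of $f_{\mathbf z}/\beta$.

Lemma 4 applies with $\ell_0=k-2m-1\ge k/2+4$. Since $k=qh$ and $h\ge16$, it gives
$$\mathbb E|\Gamma^+\bar e|^{-2}\le2(h+1)\exp\big(2(h+5)/h\big)\le30h.$$
By Markov's inequality, with probability at least $7/8$,
$$\beta|\Gamma^+\bar e|\ge\frac\beta{\sqrt{240h}}\ge\frac{R\phi(\lambda_*)}{47}.\tag{10}$$
Together with (6), this gives the bound in $\mathcal H$.

*The prediction error.* Extend $f_{\mathbf z}$ by zero outside the ball. Apply Lemma 5 with $\psi(v)=f_{\mathbf z}(\gamma v)/(\gamma\beta)$ and $\varepsilon=e^{-160}$. The event in that lemma has probability at most $1/32$. Hence, with probability at least $7/8$, its conditional probability given $G$ and the seed is at most $1/4$. In that case its probability under $\omega\sim\nu$ is at most $1/3$. If (8) and (10) hold as well, then (9) yields
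$$\|f_{\mathbf z}-f^\dagger\|_\rho\ge\sqrt{\frac23}\;\gamma\beta\varepsilon\,\frac{|\Gamma^+\bar e|}{\|G^+\|}\ge\frac\varepsilon{47}R\,\phi(\lambda_*)\sqrt{\lambda_*}.$$

All these events occur together with probability at least $1/2$. By Fubini's theorem, there is a matrix $G$ of rank $k$ satisfying (8) for which they have conditional probability at least $1/2$. We take $\rho=\rho_G$. □

**Remark 7** (*Scope of the bound*). Theorem 6 does not use (3). It remains true if independent centered noise satisfying (1) is added to the labels, because the noise can be included in the seed. It is a worst case statement, for a kernel whose dimension grows with $m$. It does not cover methods that exploit the coordinates of the inputs, or that are charged only for individual entries of $\mathbf K$.

**Remark 8** (*Linear systems*). Let $k\ge16(m+1)$ and $16\le h\le k$. Suppose that a method returns an approximate solution $\alpha$ of $GG^\top\alpha=e_1$ after $m$ products with $GG^\top$ in $q\ge1$ rounds. Append the left product $G^\top\alpha$, and then submit this vector in a right batch. Lemma 4, with $q+1$ left batches, gives $\mathbb E|\Gamma^+\bar e|^{-2}\le\frac{17}8he^{6qh/k}$.

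By (6) and (8), with probability at least $1/2$ the condition number of $GG^\top$ is at most $\varkappa=(128k/h)^2$, while the relative error in the energy norm satisfies
$$\frac{|G^\top\alpha-G^+e_1|}{|G^+e_1|}\ge\frac1{13}\,e^{-384q/\sqrt\varkappa}.$$
So a small relative error $\epsilon$ takes order $\sqrt\varkappa\log(1/\epsilon)$ *rounds*, even if the number of products is a fixed fraction of the dimension. Bounds of this order for the number of *products* are proved in [8,20], in the latter in dimension of order $m^2$.

### 3.3. A matching regularization algorithm

The algorithm has parameters $\lambda>0$, an integer $k\ge1$, and $\mu=4^N\lambda$ with $N\in\mathbb N$. Every function it handles is stored as $S_{\mathbf x}^*\alpha$ with $\alpha$ known. Applying $T_{\mathbf x}$ to such a function costs one product with $\mathbf K$.

*Step 1 (sketch).* Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_{8k}\in\mathbb R^n$. In $p+1$ rounds compute $\alpha_i=(\mathbf K/n)^p\xi_i$ and $\mathbf K\alpha_i$. Let $W$ be the span of the functions $w_i=S_{\mathbf x}^*\alpha_i$, and put
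$$P=P_W,\qquad B=PT_{\mathbf x}P+\mu.$$
We have
$$\langle w_i,S_{\mathbf x}^*\alpha\rangle_{\mathcal H}=n^{-2}(\mathbf K\alpha_i)^\top\alpha,\qquad\langle w_i,T_{\mathbf x}w_j\rangle_{\mathcal H}=n^{-3}(\mathbf K\alpha_i)^\top\mathbf K\alpha_j.$$
Hence $P$ and $B^{-1}$ can be applied without further products.

*Step 2 (iteration).* Let $s_1\ge\dots\ge s_J$ list the levels $4^i\lambda$, $i=N,\dots,0$, each repeated $p+1$ times. Start from $v_0=0$. If $s_j=4^i\lambda$, obtain $v_j$ by applying
$$3(p+1)(i+1)2^{N-i}$$
steps of Chebyshev iteration to the equation
$$(T_{\mathbf x}+s_j)v=S_{\mathbf x}^*\mathbf y+s_jv_{j-1}.\tag{11}$$
Use the preconditioner $B$ and the spectral interval $[s_j/(3\mu),3]$. For $i<N$ the starting point is $v_{j-1}$. For $i=N$ it is the Galerkin solution $B^{-1}P(S_{\mathbf x}^*\mathbf y+\mu v_{j-1})$. The output is $f_{\mathbf z}=v_J$.

Each Chebyshev step takes one product. Since $\sum_{i\ge0}(i+1)2^{-i}=4$, Step 2 takes at most $12(p+1)^2\sqrt{\mu/\lambda}$ products.

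The error analysis is deterministic once the sketch is accurate. For $s>0$ write
$$\|g\|_s=\|(T_{\mathbf x}+s)^{1/2}g\|_{\mathcal H},\qquad A_s=s(T_{\mathbf x}+s)^{-1}.$$

**Proposition 9.** *Suppose that*
$$\|T_{\mathbf x}^{\,a}(I-P)\|\le\mu^a\qquad\text{for }0\le a\le p+\tfrac12.\tag{12}$$
*For $f\in\mathcal H$ put $\zeta=S_{\mathbf x}^*\mathbf y-T_{\mathbf x}f$ and*
$$E=\sqrt\lambda\,\|A_\lambda^pf\|_{\mathcal H}+\|(T_{\mathbf x}+\lambda)^{-1/2}\zeta\|_{\mathcal H}.$$
*Then $\|f_{\mathbf z}-f\|_\lambda\le4(p+1)E$.*

**Proof.** *The exact iteration.* Let $u_0=0$ and $u_j=(T_{\mathbf x}+s_j)^{-1}(S_{\mathbf x}^*\mathbf y+s_ju_{j-1})$. Then
$$u_j-f=-r_j(T_{\mathbf x})f+g_j(T_{\mathbf x})\zeta,\qquad r_j(\sigma)=\prod_{l\le j}\frac{s_l}{\sigma+s_l},\qquad g_j(\sigma)=\frac{1-r_j(\sigma)}\sigma.$$
We have $0\le\sigma g_j(\sigma)\le1$ and $g_j(\sigma)\le\sum_{l\le j}s_l^{-1}\le\frac43(p+1)/s_j$. It follows that $(\sigma+s_j)g_j(\sigma)\le2(p+1)$, and so
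$$\|g_j(T_{\mathbf x})\zeta\|_{s_j}\le2(p+1)\|(T_{\mathbf x}+\lambda)^{-1/2}\zeta\|_{\mathcal H}.\tag{13}$$
Since $r_J(\sigma)\le(\lambda/(\sigma+\lambda))^{p+1}$, we obtain
$$\|u_J-f\|_\lambda\le2(p+1)E.\tag{14}$$

*The starting points.* Let $s_j=4^i\lambda$ and $D_i=2^{(2p+1)(i+1)}$. We will use that, for $s\ge\lambda$,
$$\sqrt s\,\|A_s^pf\|_{\mathcal H}\le(s/\lambda)^{p+1/2}\sqrt\lambda\,\|A_\lambda^pf\|_{\mathcal H}.$$

If $i<N$, the level $4s_j$ has been completed, so $r_{j-1}(\sigma)\le(4s_j/(\sigma+4s_j))^{p+1}$. From $u_j-u_{j-1}=(T_{\mathbf x}+s_j)^{-1}r_{j-1}(T_{\mathbf x})(T_{\mathbf x}f+\zeta)$ we get
$$\|u_j-u_{j-1}\|_{s_j}\le\sqrt{4s_j}\,\|A_{4s_j}^pf\|_{\mathcal H}+\|(T_{\mathbf x}+\lambda)^{-1/2}\zeta\|_{\mathcal H}\le D_iE.\tag{15}$$

If $i=N$, we use (12). By the binomial formula it gives $\|(I-P)(T_{\mathbf x}+\mu)^p\|\le(2\mu)^p$. Thus, for every $g\in\mathcal H$,
$$\|(I-P)g\|_{\mathcal H}\le2^p\|A_\mu^pg\|_{\mathcal H},\qquad\|(I-P)g\|_\mu\le\sqrt{2\mu}\,\|(I-P)g\|_{\mathcal H}.$$
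We apply these bounds to $u_j=(I-r_j(T_{\mathbf x}))f+g_j(T_{\mathbf x})\zeta$ and use (13):
$$\|(I-P)u_j\|_\mu\le\sqrt2\big(2^p\sqrt\mu\,\|A_\mu^pf\|_{\mathcal H}+\|g_j(T_{\mathbf x})\zeta\|_\mu\big)\le2^{p+2}(\mu/\lambda)^{p+1/2}E\le D_NE.\tag{16}$$

*The inexact iteration.* By (12) with $a=1/2$, we have $T_{\mathbf x}\le2PT_{\mathbf x}P+2\mu$ and $PT_{\mathbf x}P\le2T_{\mathbf x}+2\mu$. Therefore
$$\frac{s_j}{3\mu}B\le T_{\mathbf x}+s_j\le3B.$$
By the classical Chebyshev estimate, $l$ steps multiply the error in $\|\cdot\|_{s_j}$ by at most $2\exp(-\frac23l\sqrt{s_j/\mu})$. With our number of steps this factor is at most $2e^{-2(p+1)(i+1)}$, which does not exceed $\theta_i=4^{-(p+1)(i+1)}$.

Put $\Delta_0=0$ and $\Delta_j=\|v_j-u_j\|_{s_j}$, and let $\bar u_j$ solve (11) exactly. Then $\bar u_j-u_j=A_{s_j}(v_{j-1}-u_{j-1})$, so $\|\bar u_j-u_j\|_{s_j}\le\Delta_{j-1}$.

The starting point is within distance $\Delta_{j-1}+D_iE$ of $\bar u_j$ in the norm $\|\cdot\|_{s_j}$. For $i=N$ this follows from (16), because the Galerkin solution is the point of $W$ closest to $\bar u_j$. For $i<N$ it follows from (15) and the identity
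$$\bar u_j-v_{j-1}=(u_j-u_{j-1})-(I-A_{s_j})(v_{j-1}-u_{j-1}).$$
As $\theta_iD_i=2^{-(i+1)}$, we conclude that
$$\Delta_j\le(1+\theta_i)\Delta_{j-1}+2^{-(i+1)}E.$$
Over all steps, the numbers $\theta_i$ sum to at most $(p+1)/(4^{p+1}-1)\le2/15$, and the numbers $2^{-(i+1)}$ sum to at most $p+1$. Hence $\Delta_J\le2(p+1)E$. Adding (14) completes the proof. □

The next lemma, also proved in Section 3.5, controls the sample and the sketch. For $0<\lambda\le1$ and $0<\eta<1$ put
$$\delta=\sqrt{\frac{Q\lambda^{-1/b}}n}\,\log\frac6\eta.$$
For $b=1$, the requirement $16\delta\le\sqrt\lambda$ below is condition (18) of [1], up to constants.

**Lemma 10.** *Let $\rho\in\mathcal M(K)$, $16\delta\le\sqrt\lambda$, $k\le\lambda^{-1/b}$ and $\mu\ge12Qk^{-b}$. With probability at least $1-\eta-2e^{-k/4}$, inequality (12) holds together with*
$$\|(T+\lambda)^{-1/2}(S_{\mathbf x}^*\mathbf y-T_{\mathbf x}f^\dagger)\|_{\mathcal H}\le4(M+\Sigma)\delta,\qquad\|(T+\lambda)^{-1/2}(T-T_{\mathbf x})\|\le8\delta.\tag{17}$$

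**Theorem 11.** *Assume (3). There is a constant $C_0$, depending only on $p$, $b$ and $Q$, with the following property. Let $0<\lambda\le1$ and*
$$C_0\le q\le m,\qquad m^bq^2\lambda\ge C_0.$$
*Then $k$ and $N$ can be chosen, independently of the kernel, so that the method above is an $(m,q)$-algorithm with the following guarantee. For every $\rho\in\mathcal M(K)$ and every $\eta$ with $16\delta\le\sqrt\lambda$, with probability at least $1-\eta-2\exp(-\lambda^{-1/(b+2)}/8)$,*
$$\max\big\{\|f_{\mathbf z}-f^\dagger\|_\rho,\ \sqrt\lambda\,\|f_{\mathbf z}-f^\dagger\|_{\mathcal H}\big\}\le C_1\phi(\lambda)\sqrt\lambda+C_2\delta.\tag{18}$$
*Here $C_1=6(p+1)c_0R$ and $C_2=6(p+1)\big(8pR\phi(1)+6(M+\Sigma)\big)$.*

**Proof.** Take $C_0\ge(32(p+1))^{b+2}$ and
$$k=\min\Big\{\Big\lfloor\frac m{16(p+1)}\Big\rfloor,\ \lfloor\lambda^{-1/b}\rfloor\Big\}.$$
Then $k\ge\min\{m/(32(p+1)),\lambda^{-1/b}/2\}$. Since $m^{b+2}\lambda\ge C_0$, this gives $k\ge\lambda^{-1/(b+2)}/2$.

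Let $N$ be the least integer with $4^N\lambda\ge12Qk^{-b}$. It is positive because $\lambda\le k^{-b}$. Moreover
$$\frac\mu\lambda\le\frac{48Q}{k^b\lambda}\le48Q\,(32(p+1))^b\,\frac{q^2}{C_0}.$$
For $C_0$ large enough we thus have $p+2+12(p+1)^2\sqrt{\mu/\lambda}\le q/2$. The left side bounds the number of rounds, including a last query that forms $S_{\mathbf x}^*\alpha$. The number of queries is at most $8(p+1)k+q/2\le m$.

We now work on the event of Lemma 10. By (17),
$$\|(T+\lambda)^{-1/2}(T-T_{\mathbf x})(T+\lambda)^{-1/2}\|\le8\delta/\sqrt\lambda\le1/2,$$
so that $T+\lambda\le2(T_{\mathbf x}+\lambda)$.

To handle a general $\phi$ we compare powers of resolvents, as in [11]. Put $\bar A=\lambda(T+\lambda)^{-1}$. Conditions (2) and (3) give $\|\bar A^pf^\dagger\|_{\mathcal H}\le c_0R\phi(\lambda)$. The difference $A_\lambda-\bar A=A_\lambda(T-T_{\mathbf x})(T+\lambda)^{-1}$ has norm at most $8\delta/\sqrt\lambda$. Both operators are contractions, so $\|A_\lambda^p-\bar A^p\|\le8p\delta/\sqrt\lambda$.

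For $f=f^\dagger$, the quantity $E$ of Proposition 9 therefore satisfies
$$E\le c_0R\phi(\lambda)\sqrt\lambda+\big(8pR\phi(1)+6(M+\Sigma)\big)\delta.$$
That proposition gives $\|(T+\lambda)^{1/2}(f_{\mathbf z}-f^\dagger)\|_{\mathcal H}\le4\sqrt2(p+1)E$, and (18) follows. □

### 3.4. The trade-off between products and rounds

We say that the rate $a_n$ is *attainable with budgets* $(m_n,q_n)$ if
$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_K\ \inf\ \sup_{\rho\in\mathcal M(K)}\mathbb P\big[\|f_{\mathbf z}-f^\dagger\|_\rho>Aa_n\big]=0.$$
The first supremum is over all input spaces and kernels of Section 2.1, and the infimum is over $(m_n,q_n)$-algorithms. This is the mode of convergence in [1, Corollary 15], made uniform in the kernel.

**Theorem 12.** *Assume (3), let $C_0\le q_n\le m_n$, and let $\lambda_n$ and $a_n$ be given by (5). The rate $a_n$ is attainable with budgets $(m_n,q_n)$ if and only if*
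$$\liminf_{n\to\infty}\ m_n^{\,b}\,q_n^2\,\lambda_n>0.\tag{19}$$

**Proof.** If (19) holds, there is a constant $L\ge1$ such that $\lambda=L\lambda_n$ satisfies $\lambda\le1$ and $m_n^bq_n^2\lambda\ge C_0$ for large $n$. By (5),
$$\delta\le\sqrt Q\,a_n\log(6/\eta),\qquad\delta/\sqrt\lambda\le\sqrt Q\,\phi(\lambda_n)\log(6/\eta)\to0.$$
So Theorem 11 applies for each fixed $\eta$ and all large $n$. By (3), the right side of (18) is at most a constant times $a_n\log(6/\eta)$. The bound on the exceptional probability tends to $\eta$, and $\eta$ is arbitrary.

If (19) fails, then $\lambda_*/\lambda_n\to\infty$ along a subsequence. Since $\phi$ is increasing, the right side of (7) divided by $a_n$ tends to infinity along that subsequence. Theorem 6 then shows that the upper limit in the definition is at least $1/2$ for every $A$. □

**Corollary 13.** *Let $\phi(\sigma)=\sigma^{r-1/2}$ with $r>1/2$, and let $C_0\le q_n\le m_n$. The rate $n^{-rb/(2rb+1)}$ is attainable if and only if*
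$$m_n^{\,b}\,q_n^2\gtrsim n^{\frac b{2rb+1}}.$$
*For algorithms with values in $\mathcal H$, the same condition characterizes the rate $n^{-(r-1/2)b/(2rb+1)}$ in the $\mathcal H$-norm. The least number of products is of order $n^{b/((b+2)(2rb+1))}$. With a bounded number of rounds it is of order $n^{1/(2rb+1)}$.*

**Proof.** Here $\lambda_n=n^{-b/(2rb+1)}$. The proof of Theorem 12 also works in the $\mathcal H$-norm, because $\lambda_*/\lambda_n\to\infty$ now implies $\phi(\lambda_*)/\phi(\lambda_n)\to\infty$. The last two claims are the cases $q_n=m_n$ and $q_n=O(1)$. □

In the kernel independent case $b=1$, put $t=n^{1/(2r+1)}$. The orders of the costs of attaining the rate $n^{-r/(2r+1)}$ are as follows.

| Method | Products | Rounds |
|---|---|---|
| Landweber iteration [1] | $t$ | $t$ |
| Semiiterative methods [1] | $t^{1/2}$ | $t^{1/2}$ |
| Optimal, with fewest products | $t^{1/3}$ | $t^{1/3}$ |
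| Optimal, for $1/3\le\theta\le1$ | $t^{\theta}$ | $t^{(1-\theta)/2}$ |

**Remark 14** (*Blocks of fixed size*). Suppose that each round may contain at most $s$ products, so that $m=sq$. Step 1 can be spread over $(p+1)\lceil8k/s\rceil\le q/2+p+1$ rounds, so Theorem 11 still holds. Condition (19) becomes $s^bq^{b+2}\gtrsim\lambda_n^{-1}$. For $b=1$, working with $s$ vectors at a time thus reduces the optimal number of rounds by a factor of order $s^{1/3}$, until that number is constant.

### 3.5. Probabilistic estimates

We first record a bound on an inverse moment. If $g$ is standard Gaussian in $\mathbb R^\ell$ with $\ell\ge5$, and if $v\in\mathbb R^\ell$ and $\tau>0$, then
$$\mathbb E|v+\tau g|^{-2}\le\frac1{|v|^2+(\ell-4)\tau^2}.\tag{20}$$
By scaling we may take $\tau=1$. We integrate the Laplace transform of $|v+g|^2$ and substitute $u=2t/(1+2t)$:
$$\mathbb E|v+g|^{-2}=\int_0^\infty(1+2t)^{-\ell/2}e^{-\frac{t|v|^2}{1+2t}}\,dt=\frac12\int_0^1(1-u)^{\ell/2-2}e^{-u|v|^2/2}\,du.$$
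Now (20) follows from $1-u\le e^{-u}$.

**Proof of Lemma 4.** At the start, $U=\mathbb R^k$, $V=\mathbb R^{k+h}$, $\Lambda=I$, and $\mathcal F$ is generated by the seed. We update these objects after each batch so that (a) and (b) are preserved, and we follow the quantity
$$Y=(\dim U-2)\,|\bar e|^{-2}.$$
Primes denote updated objects, and $\ell=\dim U'$. Each update lowers $\dim U$ and $\dim V$ by the same amount, which is at most the size of the batch. Hence $\ell\ge\ell_0$. All distributions below are conditional on the current $\mathcal F$.

*A left batch.* Let $U_1$ be the span of the projections of the submitted vectors onto $U$. The answers are determined by $\mathcal F$ and $P_{U_1}\Gamma$. Put
$$V_1=\Gamma^\top U_1,\qquad U'=U\ominus U_1,\qquad V'=V\ominus V_1.$$
As a map from $V_1\oplus V'$ to $U_1\oplus U'$,
$$\Gamma=\begin{pmatrix}L&0\\ Z&\Gamma'\end{pmatrix},$$
where $L$ is almost surely invertible. We add $P_{U_1}\Gamma$ and $Z$ to $\mathcal F$.

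The maps $P_{U_1}\Gamma$ and $P_{U'}\Gamma$ are independent, and $V_1$ depends only on the first. Hence, given $P_{U_1}\Gamma$, the blocks $Z$ and $\Gamma'$ are independent and standard Gaussian. This preserves (a).

For $u\in U'$ define $\Lambda'u=\Lambda(u-L^{-\top}Z^\top u)$. Then $G^\top\Lambda'u=\Gamma'^\top u$ and $P_{U'}\Lambda'u=u$, which preserves (b). Moreover
$$\bar e'=P_{U'}\bar e-ZL^{-1}P_{U_1}\bar e.$$

By homogeneity assume $|\bar e|=1$, and put $a=|P_{U_1}\bar e|^2$. If $a=0$, then $\bar e'=\bar e$. Otherwise we apply (G4) to $P_{U_1}\Gamma$. It gives $|L^{-1}P_{U_1}\bar e|^2=a/\chi$, where $\chi\sim\chi^2_{\ell+h+1}$. Averaging over $Z$ with (20), and using the convexity of $x\mapsto1/x$, we obtain
$$\mathbb E\big[|\bar e'|^{-2}\,\big|\,P_{U_1}\Gamma\big]\le\frac1{(1-a)+a(\ell-4)/\chi}\le(1-a)+\frac{a\chi}{\ell-4}.$$
The expectation of the right side is at most $1+(h+5)/(\ell-4)$. In both cases, therefore,
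$$\mathbb E[Y'\,|\,\mathcal F]\le\Big(1+\frac{h+5}{\ell_0-4}\Big)Y.\tag{21}$$

*A right batch.* Let $V_1$ be the span of the projections of the submitted vectors onto $V$. The answers are determined by $\mathcal F$ and $\Gamma|_{V_1}$. Put $U_1=\Gamma V_1$, and define $U'$ and $V'$ as before. Now
$$\Gamma=\begin{pmatrix}L&Z\\ 0&\Gamma'\end{pmatrix}.$$
We add $\Gamma|_{V_1}$ and $Z$ to $\mathcal F$. The maps $\Gamma|_{V_1}$ and $\Gamma|_{V'}$ are independent, and $U_1$ depends only on the first. So (a) is preserved as before. The submitted vectors are orthogonal to $V'$, and (b) holds with $\Lambda'=\Lambda|_{U'}$.

Here $\bar e'=P_{U'}\bar e$, and $U'$ is a uniformly distributed $\ell$-dimensional subspace of $U$. Unless $U'=U$, the ratio $|\bar e'|^2/|\bar e|^2$ has the beta law with parameters $\ell/2$ and $(\dim U-\ell)/2$. In every case its reciprocal has mean $(\dim U-2)/(\ell-2)$. Hence $\mathbb E[Y'\,|\,\mathcal F]=Y$.

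Initially $Y=k-2$, and (21) is used $q$ times. At the end we thus have
$$\mathbb E|\bar e|^{-2}\le\frac{k-2}{\ell_0-2}\Big(1+\frac{h+5}{\ell_0-4}\Big)^q.$$
In particular $\bar e\neq0$ almost surely, and the same holds at every earlier stage. Finally, (a) and (G4) give $\mathbb E[|\Gamma^+\bar e|^{-2}\,|\,\mathcal F]=(h+1)|\bar e|^{-2}$. This proves (c). □

**Proof of Lemma 5.** Let $\tau$ be the norm of the projection of $e_1$ onto the range of $\Lambda$. It is $\mathcal F$-measurable. For $u=(\Gamma\Gamma^\top)^{-1}\bar e$, Lemma 4(b) gives
$$\langle\Lambda u,e_1\rangle=|\Gamma^+\bar e|^2,\qquad|\Lambda u|\le\|G^+\|\,|G^\top\Lambda u|=\|G^+\|\,|\Gamma^+\bar e|.$$
Hence $\tau\ge|\Gamma^+\bar e|/\|G^+\|>0$. It is therefore enough to bound, conditionally on $\mathcal F$, the probability that $|\psi(G^\top\omega)-\langle\omega,e_1\rangle|\le\varepsilon\tau$.

Put $\omega_0=\omega-\Lambda P_U\omega$, $g=\Gamma^\top P_U\omega$ and $G_0=G-P_UGP_V$. Since $P_U\omega_0=0$, we have $G^\top\omega=G_0^\top\omega_0+g$. The event in question is thus
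$$\mathcal E=\{(\omega,g):\ |\psi(G_0^\top\omega_0+g)-\langle\omega,e_1\rangle|\le\varepsilon\tau\}.$$

Let $\pi_1$ be the law of $(\omega,g)$, and let $\ell=\dim U$. Under $\pi_1$, the law of $g$ given $\omega$ is $\mathcal N(0,|P_U\omega|^2I_V)$. Let $\pi_0$ be the law under which $g$ is instead independent of $\omega$, with law $\mathcal N(0,\ell I_V)$. By Jensen's inequality,
$$\mathrm{KL}(\pi_1\|\pi_0)=\frac{\dim V}2\,\mathbb E\log\frac\ell{\chi_\ell^2}\le\frac{\dim V}2\log\frac\ell{\ell-2}\le\frac{\dim V}{\ell-2}\le4.$$

The map $\omega\mapsto\omega_0$ vanishes on the range of $\Lambda$. So, under $\pi_0$, the variable $\psi(G_0^\top\omega_0+g)-\langle\omega,e_1\rangle$ is the sum of an $\mathcal N(0,\tau^2)$ variable and a variable independent of it. It follows that $\pi_0(\mathcal E)\le\varepsilon$. The data processing inequality now gives
$$\pi_1(\mathcal E)\log(1/\varepsilon)\le\mathrm{KL}(\pi_1\|\pi_0)+\log2\le5.\qquad\square$$

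**Proof of Lemma 10.** *The sample.* We use the Pinelis–Sakhanenko inequality, in the form given in [5] (see also [1, Proposition 23]). Let $\Xi$ be a random element of a separable Hilbert space, with $\mathbb E\|\Xi-\mathbb E\Xi\|^l\le\frac12l!\,\sigma^2H^{l-2}$ for all $l\ge2$. Then, with probability at least $1-\eta/3$, the mean of $n$ independent copies is within $2(H/n+\sigma/\sqrt n)\log(6/\eta)$ of $\mathbb E\Xi$.

Condition (4) with $l=\lceil\lambda^{-1/b}\rceil$ gives
$$d_\lambda:=\sum_j\frac{t_j}{t_j+\lambda}\le l+\frac{Ql^{1-b}}\lambda\le3Q\lambda^{-1/b}.$$
We apply the inequality twice.

- The variable $(T+\lambda)^{-1/2}K_x(y-f^\dagger(x))$ is centered, since $f^\dagger$ minimizes the expected loss. By (1) we may take $H=M/\sqrt\lambda$ and $\sigma^2=\Sigma^2d_\lambda$.
- For $(T+\lambda)^{-1/2}(K_x\otimes K_x)$, with the Hilbert–Schmidt norm, we may take $H=2/\sqrt\lambda$ and $\sigma^2=d_\lambda$.

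The assumption $16\delta\le\sqrt\lambda$ implies $n\lambda\ge\log(6/\eta)\ge1$. Hence $1/(n\sqrt\lambda)\le n^{-1/2}$, and (17) holds with probability at least $1-2\eta/3$.

Let $\hat t_1\ge\hat t_2\ge\dots$ be the eigenvalues of $T_{\mathbf x}$. Let $\Pi$ project onto the first $k$ eigenvectors of $T$, or onto all of them if there are fewer. By Ky Fan's maximum principle,
$$\sum_{j>k}\hat t_j\le\frac1n\sum_{i=1}^n\|(I-\Pi)K_{x_i}\|_{\mathcal H}^2.$$
The summands are independent, lie in $[0,1]$, and have mean at most $Qk^{1-b}$. We apply Chernoff's bound, using $e^u\le1+2u$ on $[0,1]$. With probability at least $1-\eta/3$,
$$\sum_{j>k}\hat t_j\le2Qk^{1-b}+\frac{\log(3/\eta)}n\le3Qk^{1-b}\le\frac{k\mu}4,\tag{22}$$
where we used $\log(3/\eta)/n\le\lambda\le k^{-b}$.

*The sketch.* Fix a sample satisfying (22). We follow the argument of [12]. If $T_{\mathbf x}$ has rank at most $2k$, then $W$ is almost surely its range, and (12) is trivial.

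Otherwise we work in an eigenbasis of that range. There $W$ is the range of $D\Omega$, where $D=\operatorname{diag}(\hat t_j^{\,p+1/2})$ and $\Omega$ is a standard Gaussian matrix with $8k$ columns. Split $D$ into diagonal blocks $D_1,D_2$, and $\Omega$ into row blocks $\Omega_1,\Omega_2$, after the first $2k$ coordinates. With $\sigma_0=(\mu/4)^{p+1/2}$, inequality (22) gives
$$\|D_2\|\le\sigma_0,\qquad\|D_2\|_F\le\sqrt k\,\sigma_0.$$

Apply (G1) and (G2) with $t=\sqrt{k/2}$. With probability at least $1-2e^{-k/4}$,
$$\|\Omega_1^+\|\le\sqrt{2/k},\qquad\|D_2\Omega_2\|\le7\sigma_0\sqrt{k/2}.$$
The matrix $D\Omega\,(\Omega_1^+,\,0)$ has its range in $W$, and it agrees with $D$ in the first $2k$ rows. Consequently
$$\|(I-P)T_{\mathbf x}^{\,p+1/2}\|\le\|D_2\Omega_2\|\,\|\Omega_1^+\|+\|D_2\|\le8\sigma_0\le\mu^{p+1/2}.$$
This is (12) for $a=p+1/2$. For smaller $a$, it follows by applying the interpolation inequality
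$$\|T_{\mathbf x}^{\,a}g\|_{\mathcal H}\le\|T_{\mathbf x}^{\,p+1/2}g\|_{\mathcal H}^{a/(p+1/2)}$$
to unit vectors $g\perp W$, as is usual for regularized projection methods [17]. □
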